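# ON FAIR EDGE REWEIGHTING: THE PRICE OF PRESERVING GRAPH CONNECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to make link prediction fair is to reweight the edges that a graph already has. We ask how much utility this restriction costs for linear propagation with nonnegative, row-normalized weights.

First, if each layer has its own weights, fitted to the features, the cost vanishes at finite depth. On every connected graph with at least $6M$ vertices whose features affinely span $\mathbb R^M$, $O(\mathrm{diameter}+M\log 2M)$ layers produce *any* prescribed embedding in $\mathbb R^M$ exactly, up to a common scale and shift. Reweighting therefore attains the fairness-utility frontier of unconstrained embeddings, for every fairness criterion and every utility. On graphs of bounded average degree, we determine the least depth that reaches all embeddings within a factor $O(\log 2M)$.

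Second, we consider weights that must remove group offsets from unseen features, and measure the loss by the distortion of individual features. On bounded-degree graphs whose groups have linear size and lie near every vertex, the optimal distortion at depth $L$ is $\Theta(1/L)$, for $L$ between a constant and the number of vertices. A single matrix shared by all layers pays a constant distortion at every depth if it is reversible or the receptive fields are trees.

## 1 INTRODUCTION

Link prediction decides which people and which content are introduced to each other. When the predictor is a graph neural network (GNN) on a homophilous graph, its scores tend to favor pairs with the same sensitive attribute. Li et al. (2021) formalized the absence of this preference as *dyadic fairness*. Their algorithm, FairAdj, pursues it by learning a normalized adjacency matrix under two constraints: no edge is added, and the matrix stays right stochastic. Edge dropping and fair attention operate under the same constraints.

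These constraints appear to limit what can be achieved. Li et al. bound the group discrepancy after one aggregation in terms of the boundary between the groups, and conclude that preserving the graph does not guarantee arbitrary fairness. In their experiments, reweighting gives a better tradeoff than adversarial training but does not reach equally small disparities. This leaves the basic question open. *How much utility is lost by obtaining fairness through the existing edges, compared with choosing the vertex representations freely?* Bounds on disparity alone cannot answer it, since collapsing all representations to one point is perfectly fair.

In this paper we answer the question for linear propagation, in two settings.

When the weights are fitted to the features and vary across layers, nothing is lost. Every embedding is reachable up to a common scale and shift, provided that the graph is connected, the features affinely span $\mathbb R^M$, and there are at least $6M$ vertices. This holds even if a single edge joins the groups. The depth is $O(R+M\log 2M)$, where $R$ is a radius determined by the features and is at most the diameter. For bounded average degree, $\Omega(R+M)$ layers are necessary on every instance.

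When the weights must work for unseen features, there is a price. On every graph of maximum degree $d$ with groups of linear size, halving a group offset in $L$ layers distorts the individual features by $\Omega(1/(dL))$. If every group lies within bounded distance of every vertex, the offsets can be removed completely with distortion $O(1/L)$, for depths between a constant and the number of vertices. If all layers share one matrix, as in FairAdj, the distortion stays $\Omega(1/d)$ at every depth, for reversible matrices on any graph and for arbitrary matrices when the receptive fields are trees.

## 2 RELATED WORK

In this section we review fair graph learning and the work on local linear dynamics closest to our constructions.

**Fair Graph Connections.** Besides FairAdj, methods that modify propagation include FairDrop (Spinelli et al., 2022), FairEGM (Current et al., 2022), and FairGAT (Kose & Shen, 2024). FairGAT extends the one-layer discrepancy bound to attention and chooses the attention on inter links to minimize it. FairProp (Kariotakis & Konar, 2026) equalizes group means exactly, using a global projection that is not an edge reweighting. To our knowledge, these works neither identify the best utility attainable by reweighting nor prove that some utility must be lost.

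**Fair Representations.** Adversarial training (Bose & Hamilton, 2019) and optimal transport repair (Laclau et al., 2021) are not confined to existing edges. Fairness itself can cost accuracy (Zhao & Gordon, 2019). We study the additional cost of preserving the graph.

**Computing by Local Weights.** With *signed* time-varying weights in continuous time, a connected network can compute every linear map of positive determinant (Costello & Egerstedt, 2015), and formations are approximately controllable on an open dense set (Chen et al., 2014). These are the closest antecedents of Theorem 4.1. Our weights are nonnegative, so a layer can only average, and we count the layers needed. Time-varying stochastic matrices can mix perfectly in twice the diameter (Olesker-Taylor & Zanetti, 2021), which sends all representations to one point.

Our proofs borrow permutation routing (Alon et al., 1994), pipelining on trees (Peleg, 2000), the quantitative Steinitz theorem (Ivanov & Naszódi, 2024), the classical maximum-volume simplex argument, and the fact that a perturbed identity matrix has high rank (see Alon, 2009).

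## 3 PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N$ vertices and maximum degree $d$. Let $\Gamma(v)$ consist of $v$ and its neighbors, and let $\mathcal B(v,r)$ be the ball of radius $r$ around $v$. The features $x_v$ are the rows of $X\in\mathbb R^{N\times M}$. They may be outputs of an encoder, in which case $M$ is the embedding dimension. The sensitive attribute $S(v)$ divides $\mathcal V$ into $K\ge2$ groups $S_1,\dots,S_K$, each of size at least $\pi N$.

A *layer* is a matrix $A\ge0$ with $A\mathbb 1=\mathbb 1$ and $A_{vu}=0$ for $u\notin\Gamma(v)$. This is the feasible set of FairAdj. Let $\mathcal P_L$ be the set of products of $L$ layers. A product of the form $A^L$ is called *shared*. Given $P\in\mathcal P_L$, a scale $\lambda>0$, and a shift $b\in\mathbb R^M$, the embedding is

$$Z=\lambda^{-1}(PX-\mathbb 1b^\top).\tag{1}$$

The scale and shift are the same for all vertices. Without them, every output would lie in the convex hull of the features. A pair $(u,v)$ receives a link score $g(z_u,z_v)$.

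**Definition 3.1** (Li et al., 2021). A predictor is *dyadically fair* if, for a uniformly random pair $(u,v)$, its score has the same law given $S(u)=S(v)$ as given $S(u)\ne S(v)$.

The absolute difference between the means of these two laws is denoted by $\Delta_{\mathrm{DP}}$. Implicit constants are absolute unless stated otherwise.

## 4 HOW MUCH GRAPH CONNECTIONS CAN EXPRESS

In this section we let the weights depend on the features. All proofs are in Appendix A.

Let $L^*(\mathcal G,X)$ be the least $L$ for which every $Z\in\mathbb R^{N\times M}$ has the form (1) with $P\in\mathcal P_L$. After $r$ layers, the value at $v$ lies in

$$\mathcal C_v(r):=\operatorname{conv}\{x_u:u\in\mathcal B(v,r)\}.$$

Let $R$ be the least $r$ for which these $N$ hulls have a common interior point. If the features affinely span $\mathbb R^M$, then $R\le\operatorname{diam}\mathcal G$.

**Theorem 4.1.** Let $\mathcal G$ be connected, let $N\ge6M$, and suppose the features affinely span $\mathbb R^M$. Then

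$$\max\Big\{R-1,\ \frac{(N-2)M}{2|\mathcal E|}\Big\}\le L^*(\mathcal G,X)\le O(R+M\log2M).\tag{2}$$

Suppose further that every $\mathcal C_v(R)$ contains the Euclidean ball of radius $\rho$ around $b$. Then, at the depth in the upper bound, all targets with $\max_v\|z_v\|_2\le1$ are realized with this $b$ and with $\lambda=c\rho/M^5$, for an absolute constant $c>0$.

**Remark 1.** For bounded average degree, the two sides of (2) agree within a factor $O(\log2M)$ on every instance. The embedding is exact at every vertex, and the rescaling is polynomial in $M$ and $1/\rho$ with no further dependence on $N$. The upper bound also holds for ReLU networks: shift the features to be nonnegative and use identity weight matrices.

**Corollary 4.1.** Under the hypotheses of Theorem 4.1, let $\mathcal L_{\rm fair}$ and $\mathcal L_{\rm util}$ be arbitrary functions of the embedding. At depth $O(R+M\log2M)$, the pairs $(\mathcal L_{\rm fair},\mathcal L_{\rm util})$ attained by (1) are exactly those attained by all of $\mathbb R^{N\times M}$. In particular, for every score function, the optimal utility subject to Definition 3.1 equals that of unconstrained embeddings.

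**Remark 2.** Reweighting can thus reproduce the output of any debiasing method in the same dimension, for any number of groups or attributes. The size of the boundary between groups, which governs the one-layer bound of Li et al., does not enter (2). Varying the weights across layers matters: if $2|\mathcal E|<(N-2)M$, the embeddings produced by shared matrices, over all depths together, have measure zero.

The difficulty is that a vertex holds only one vector. It must relay information to others and still end at its own target, and averaging cannot be undone. Algorithm 1 finishes most vertices from a small reserve of features. It then finishes the reserve by writing a deformed configuration that contracts exactly onto the remaining targets.

---
**Algorithm 1:** Realizing an embedding by edge weights

**Input:** graph $\mathcal G$, features $X$, target $Z$

1. Divide $\mathcal G$ into regions of radius $O(R+M)$. In each, gather at most $2M$ features, called *anchors*, whose hull surrounds $b$.
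2. Divide each region into blocks, and copy the anchors to a core of $O(M)$ vertices in each block.
3. Write the targets outside the cores, finishing half of the remaining vertices per pass.
4. Write the deformed configuration of Lemma A.5 into each core, and contract it.

**Output:** layers whose product $P$ satisfies (1)

---

## 5 HOW DEPTH AFFECTS THE FAIRNESS-UTILITY TRADEOFF

We now ask for weights that work without knowledge of the features. Write $x_v=\mu_{S(v)}+\xi_v$, where $\mu_j$ is a group offset and $\xi_v$ is an individual signal of mean zero. A repair should remove the offsets and keep the signals. With $P(v,S_i):=\sum_{u\in S_i}P_{vu}$, define the *residual bias* and the *distortion* by

$$\beta:=\frac1\lambda\max_{i\ne j}\Big|\mathop{\mathbb E}_{v\in S_i}P(v,S_i)-\mathop{\mathbb E}_{v\in S_j}P(v,S_i)\Big|,\qquad \delta:=\frac1N\big\|\lambda^{-1}P-I\big\|_F^2.\tag{3}$$

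Doing nothing gives $\beta=1$ and $\delta=0$. For two groups, the expected group means of $Z$ are at distance $\beta\|\mu_1-\mu_2\|_2$. If the groups also have equal size and $g$ is the dot product, then $\Delta_{\rm DP}$ is half the squared distance between the group means, so

$$\mathbb E\,\Delta_{\rm DP}\ge\tfrac12\beta^2\|\mu_1-\mu_2\|_2^2.$$

For uncorrelated signals with $\mathbb E\|\xi_v\|_2^2=1$, the distortion is the mean squared error of the propagated signals. It remains so up to constant factors if the matrix $(\mathbb E\,\xi_u^\top\xi_v)_{u,v}$ has eigenvalues between two positive constants.

**Theorem 5.1.** Let $\lambda>0$ and $L\ge1$.

(a) Every $P\in\mathcal P_L$ satisfies
$$\beta\ge1-15\sqrt{(d+1)L\,\delta}-2\sqrt{\delta/\pi}.\tag{4}$$

(b) Let $P=A^L$ be shared. Set $\zeta=0$ if $A$ is reversible with respect to a positive measure. Otherwise, let $\zeta$ be the fraction of vertices $v$ for which $\mathcal B(v,L)$ does not induce a tree. Then
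$$\beta\ge1-15\sqrt{2(d+1)(\delta+\zeta)}-2\sqrt{\delta/\pi}.\tag{5}$$

**Remark 3.** Row-normalizing symmetric edge weights gives a reversible matrix. For such weights on any graph, and for arbitrary weights on trees or graphs of girth above $2L+1$, the bound (5) does not depend on depth. Its order in $d$ is optimal. If there are two groups and every vertex has $\Omega(d)$ neighbors in the other group, put weight $1/2$ on the self-loop and spread $1/2$ over those neighbors. This single layer has $\beta=0$ and $\delta=O(1/d)$ at $\lambda=1/2$.

For the converse, let $r_q$ be the least radius at which every ball contains at least $q$ vertices of each group.

**Theorem 5.2.** For every integer $1\le q\le\pi N/3$, there is $P\in\mathcal P_L$ with $L=O(K(r_q+Kq))$, depending only on the graph and the groups, such that at $\lambda=1/K$,

$$\beta=0,\qquad\delta\le\frac{K+2}{q}.\tag{6}$$

If the signals are i.i.d., then for all offsets and every measurable $g$, the score $g(z_u,z_v)$ has the same law for all pairs at distance greater than $2L$. Consequently, the two laws in Definition 3.1, taken over both the pair and the signals, are within total variation distance $(d+1)^{2L}/(\pi N)$.

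**Corollary 5.1.** Fix $d$, $\pi$, and $r_0$, and let all constants depend on them. Suppose that every vertex is within distance $r_0$ of every group, or that $L\ge C\operatorname{diam}\mathcal G$. For $C\le L\le N$, the infimum of $\delta$ over $P\in\mathcal P_L$ and $\lambda>0$ is

$$\Theta(1/L),$$

whether we require $\beta\le1/2$ or $\beta=0$. Shared products with $\zeta=0$ and $\beta\le1/2$ have $\delta=\Omega(1)$ at every depth.

**Remark 4.** Removing the bias entirely costs only a constant factor more than halving it. There is no conflict with Theorem 4.1, which prescribes the action of $P$ on one feature matrix, whereas $\delta$ measures its action on unseen signals.

## 6 CONCLUSION

We studied the price of obtaining fairness through existing edges under linear propagation. With layer-specific weights fitted to the features, reweighting reaches the unconstrained frontier. For unseen features, under the conditions of Corollary 5.1, the price decays as $1/L$, and a shared matrix that is reversible or acts on tree-like neighborhoods cannot make it decay.

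Our constructions show that suitable weights exist, but not that gradient descent finds them. Our lower bounds do not cover trainable nonlinear maps between layers, and the loss in Section 5 is feature distortion rather than AUC. The logarithm in (2), the optimal depth on dense graphs, and nonreversible shared weights on graphs with many short cycles remain open.

## REFERENCES

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

N. Alon, F. R. K. Chung, and R. L. Graham. Routing permutations on graphs via matchings. *SIAM Journal on Discrete Mathematics*, 1994.

A. Bose and W. Hamilton. Compositional fairness constraints for graph embeddings. *ICML*, 2019.

X. Chen, M.-A. Belabbas, and T. Başar. Controllability of formations over time-varying graphs. arXiv:1412.6925, 2014.

Z. Costello and M. Egerstedt. From global, finite-time, linear computations to local, edge-based interaction rules. *IEEE Transactions on Automatic Control*, 2015.

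S. Current, Y. He, S. Gurukar, and S. Parthasarathy. FairEGM: Fair link prediction and recommendation via emulated graph modification. arXiv:2201.11596, 2022.

G. Ivanov and M. Naszódi. Quantitative Steinitz theorem: a polynomial bound. *Bulletin of the London Mathematical Society*, 2024.

E. Kariotakis and A. Konar. FairProp: Fair node representation learning via differentiable propagation layers. arXiv:2610.06484, 2026.

O. D. Kose and Y. Shen. FairGAT: Fairness-aware graph attention networks. *ACM Transactions on Knowledge Discovery from Data*, 2024.

C. Laclau, I. Redko, M. Choudhary, and C. Largeron. All of the fairness for edge prediction with optimal transport. *AISTATS*, 2021.

P. Li, Y. Wang, H. Zhao, P. Hong, and H. Liu. On dyadic fairness: Exploring and mitigating bias in graph connections. *ICLR*, 2021.

S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.

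D. Peleg. *Distributed Computing: A Locality-Sensitive Approach*. SIAM, 2000.

I. Spinelli, S. Scardapane, A. Hussain, and A. Uncini. FairDrop: Biased edge dropout for enhancing fairness in graph representation learning. *IEEE Transactions on Artificial Intelligence*, 2022.

H. Zhao and G. Gordon. Inherent tradeoffs in learning fair representations. *NeurIPS*, 2019.

## A PROOF

### A.1 OPERATIONS ON TREES

We regard the vector at each vertex as the value of a *token*. One layer can swap tokens along a matching, or let vertices average their values with those of their neighbors. Copying is a special case of averaging. Operations on disjoint subgraphs run in parallel, and idle vertices use their self-loops.

A token that meets a sequence of values can accumulate any prescribed convex combination of them, by keeping the weighted average of those seen so far. The first value of positive weight overwrites its old content.

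**Regions.** Given $r\ge1$, choose a maximal set of vertices at pairwise distances greater than $2r$, and grow a breadth-first forest from it. We call its trees *$r$-regions*. Each has depth at most $2r$ and contains the ball of radius $r$ around its root. Hence it has at least $\min\{N,r+1\}$ vertices.

**Clusters and ports.** The *branches* of a tree at a vertex are the components left when that vertex is deleted. An *$s$-cluster* is a tree with at least $s$ vertices and a distinguished *hub* whose branches have fewer than $s$ vertices each. A subtree $T_0$ of a tree $T$ has *port* $o\in T_0$ if every edge of $T$ leaving $T_0$ is incident to $o$. The components of $T-T_0$ are its *outer trees*, rooted at the neighbors of $o$.

**Lemma A.1.** Let $s\ge2$.

(a) Every rooted tree can be partitioned into $s$-clusters and a remainder. The remainder is empty or is a subtree of fewer than $s$ vertices containing the root.

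(b) Every $s$-cluster contains a subtree of size in $[s,2s)$ with the hub as its port. We call it a *core*.

(c) A tree with at least $s$ vertices can be partitioned into $s$-clusters. It also contains a subtree of size in $[s,2s)$ that has a port.

*Proof.* For (a), repeatedly take a deepest vertex with at least $s$ remaining descendants, itself included, and remove these descendants as a cluster. For (b), add whole branches to the hub until the size reaches $s$.

For (c), a nonempty remainder contains the parent of the last hub, so it can be added to the last cluster as another branch. The first cluster removed is a full descendant subtree, so the hub is a port for its core in the whole tree. ∎

**Lemma A.2.** In a rooted tree with $m$ vertices and depth $h$, layers of swaps can do each of the following.

(a) Permute the tokens arbitrarily, in $O(m)$ layers.

(b) Bring every token to the root in turn, in $O(m)$ layers in total. We call this a *scan*.

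(c) Move any $k$ marked tokens onto a $k$-vertex subtree containing the root, in $O(h+k)$ layers.

*Proof.* Part (a) is the theorem of Alon et al. (1994) that every permutation on an $m$-vertex tree can be routed by at most $3m$ matchings.

For (b), list the vertices $v_1,\dots,v_m$ by nonincreasing depth. At time $2(i-1)$, the token at the root starts toward $v_i$, making one swap per layer. Moving tokens are at least two levels apart, so their swaps are disjoint. A token resting at $v_i$ is never disturbed, since earlier tokens have passed its level and later paths avoid $v_i$. Thus the $m$ tokens selected at the root are distinct.

For (c), list the marked vertices $u_1,\dots,u_k$ by nondecreasing depth. Let $w_i$ be the highest ancestor of $u_i$, possibly $u_i$ itself, outside $\{w_1,\dots,w_{i-1}\}$. It exists because $u_i$ is not an ancestor of an earlier marked vertex. Each set $\{w_1,\dots,w_i\}$ is closed under taking parents.

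Move token $i$ from $u_i$ to $w_i$ so that, while moving, it has depth $h+2i-t$ at time $t$. Again the swaps are disjoint. For $j<i$, the path of token $i$ avoids $w_j$, and it can reach $u_j$ only after token $j$ has left. For $j>i$, the path avoids $u_j$, and it can pass $w_j$ only before token $j$ arrives. So no resting marked token is disturbed. ∎

**Lemma A.3** (Hub operations). Let the branches of a tree at $o$ have at most $m$ vertices each, and let $y_v$ be the current values. Each of the following takes $O(m)$ layers and changes no other value.

(a) Replace $y_o$ by any convex combination of the values in the tree.

(b) Replace every $y_v$, $v\ne o$, by $(1-\alpha_v)y_v+\alpha_vy_o$, for arbitrary $\alpha_v\in[0,1]$.

*Proof.* Scan all branches in parallel, rooted at the neighbors of $o$. Each time the scans present new tokens, insert one layer. In this layer, $o$ accumulates the presented values for (a), or the presented tokens mix in $y_o$ for (b). Finally undo the swaps. ∎

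**Lemma A.4** (Writing). Let $T_0\subseteq T$ have port $o$, and let $Q$ be the convex hull of the values on $T_0$. The following operations leave those values unchanged.

(a) Suppose the outer trees have depth at most $h$. There is a set of outer vertices, called *cells*, to which arbitrary prescribed points of $Q$ can be written simultaneously in $O(|T_0|+h)$ layers. Other outer values may be lost. Every $m$-vertex subtree of an outer tree contains at least $(m-1)/2$ cells, and at least $m/2$ if it contains the root of that outer tree.

(b) If the outer trees have at most $m$ vertices each, arbitrary prescribed points of $Q$ can be written to all outer vertices in $O((|T_0|+m)\log2m)$ layers.

*Proof.* (a) Process each outer tree from the top. Declare each vertex that is still unmatched a cell, and match it with one of its children if it has any. Every non-cell is matched to its parent, which gives the counts.

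Call each matched pair, and each unmatched leaf, a *unit*. The units form a tree below $o$. The cell of a unit holds an *accumulator*, and the lower vertex of a pair holds a *buffer*.

We proceed in rounds. In odd rounds, the units at odd distance from $o$ in this tree receive and the others send. In even rounds the roles are exchanged. A round has six layers:

1. Receiving pairs swap, which puts their buffers on top.
2. Receivers attached to $o$, or to the lower vertex of a sender, read that vertex.
3. Sending pairs swap.
4. Receivers attached to the upper vertex of a sender read that vertex.
5. All pairs swap back.
6. In each receiving pair, the accumulator mixes in the buffer.

Here a pair reads by copying into its buffer, and a leaf reads by mixing directly into its accumulator.

Between rounds, advance a scan of $T_0$ so that its $i$-th token is at $o$ during round $2i-1$. A unit at distance $j$ receives this value in round $2i+j-2$. After $O(|T_0|+h)$ rounds, each accumulator has met all values of $T_0$. It can therefore accumulate any point of $Q$, giving weight zero to everything else it receives. Finally undo the scan.

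(b) In an outer tree with $m'$ vertices, use (a) to write the values intended for its $\lceil m'/2\rceil$ deepest vertices. Route them there by Lemma A.2(a), and leave those vertices idle from then on. The unfinished vertices, if any, form a subtree containing the root of the outer tree. Repeat $O(\log2m)$ times, in all outer trees in parallel. ∎

### A.2 PROOF OF THEOREM 4.1

Writing requires tokens whose hull contains the values to be written. If the targets are in convex position, no target can be written from the others. The next lemma resolves this.

**Lemma A.5** (Deformation). Assign points $y_v\in\mathbb R^M$ of norm at most $\eta$ to the vertices of a tree with at least $M+2$ vertices. There are points $y_v'$ of norm $O(M^3\eta)$ such that:

1. all the $y'_v$ lie in the convex hull of at most $M+1$ of them;
2. three hub operations transform $(y'_v)$ into $(y_v)$.

*Proof.* Let $e$ be the dimension of the affine hull of the points. The case $e=0$ is trivial. Otherwise, choose $y_0,\dots,y_e$ among them spanning a simplex of maximum volume, and choose one further vertex $p$. Translate so that $y_p=0$, which leaves all norms at most $2\eta$. By Cramer's rule and maximality, every point has the form

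$$y_v=\sum_{i=0}^e\gamma_iy_i,\qquad\sum_i\gamma_i=1,\qquad|\gamma_i|\le1.$$

Let $\theta_i$ be these coefficients for $v=p$, and relabel so that $\theta_0\ge1/(e+1)$. Put $t=4e(e+1)$ and

$$u_i=ty_i\quad(1\le i\le e),\qquad\bar u=\frac1e\sum_{i=1}^eu_i,\qquad u_0=2y_0-\bar u.$$

Then $y_v=\sum_ic_iu_i$, where $c_0=\gamma_0/2$ and $c_i=\gamma_0/(2e)+\gamma_i/t$ for $i\ge1$. In particular, $|c_i|\le1$ and $\sum_i|c_i|\le2$.

For $v=p$ we have $|\theta_i|/t\le\theta_0/(4e)$. In that case every $c_i$ is at least $\theta_0/(4e)$, and their sum is at most $5\theta_0/4$. Normalizing gives weights $w_i$ with

$$w_i\ge\frac1{5e},\qquad\sum_iw_i=1,\qquad\sum_iw_iu_i=0.$$

Put $\tau=5e+2$. Set $y_i'=\tau u_i$ for $0\le i\le e$, and $y_v'=y_v$ at all other vertices. At these other vertices,

$$y_v=\sum_{i=0}^e\Big[\frac{c_i}\tau+\Big(1-\frac{\sum_jc_j}\tau\Big)w_i\Big]y_i'.$$

The coefficients sum to one, and each is at least $-1/\tau+(1-2/\tau)/(5e)=0$. This proves the first property. The norm bound follows from $\tau t=O(M^3)$.

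For the second property, first mix $y_p=0$ into $y'_0,\dots,y'_e$ to obtain $u_0,\dots,u_e$. Next replace $u_0$ by $(u_0+\bar u)/2=y_0$. Finally mix $y_p$ into $u_1,\dots,u_e$ to obtain $y_1,\dots,y_e$. These are hub operations at $p$, $0$, and $p$. ∎

We also use the following theorem of Ivanov & Naszódi (2024). *If the convex hull of a subset of $\mathbb R^M$ contains a Euclidean ball of radius $\rho$, then at most $2M$ of its points have a convex hull containing the concentric ball of radius $\rho/(6M^2)$.*

**Upper bound.** Layers commute with translation, so assume $b=0$. By scaling, assume $\|z_v\|_2\le1$. We must produce $y_v=\lambda z_v$ at every vertex.

Set $s=6M$ and $r=\max\{R,s\}$, and work in all $r$-regions in parallel. A region $T$ has at least $s$ vertices and contains a graph ball of radius $R$. It therefore holds at most $2M$ anchors whose hull $Q$ contains the ball of radius $\rho/(6M^2)$ around $0$. If $\lambda=c\rho/M^5$ with $c$ small, then $Q$ contains all the $y_v$ and all points $y'_v$ supplied by Lemma A.5.

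*Step 1: gather the anchors.* By Lemma A.1(c), choose $T_0\subseteq T$ of size in $[s,2s)$ with a port $o$. Rooted at $o$, the tree $T$ has depth at most $4r$. By Lemma A.2(c), move the anchors onto a subtree containing $o$. Its union with $T_0$ is a tree of size $O(M)$, so Lemma A.2(a) moves them into $T_0$. This takes $O(r+M)$ layers.

*Step 2: distribute the anchors.* Apply Lemma A.1(a) to each outer tree of $T_0$. Each resulting cluster is a *block*, with a core given by Lemma A.1(b). The tree $T_0$ and all remainders form one more block, with core $T_0$.

The blocks partition $T$. Within each block, the core has a port and its outer trees have fewer than $s$ vertices. Every core other than $T_0$ contains at least $(s-1)/2\ge2M$ cells for the pair $T_0\subseteq T$. Hence Lemma A.4(a) puts all anchors into every core in $O(r+M)$ layers.

*Step 3: finish outside the cores.* In each block, Lemma A.4(b) writes $y_v$ to every vertex outside the core and preserves the anchors. This takes $O(M\log2M)$ layers.

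*Step 4: finish the cores.* Let $T'$ be a core, so $6M\le|T'|<12M$. Apply Lemma A.5 to its targets to obtain $(y'_v)$. By Lemma A.1(c), choose $T''\subseteq T'$ with a port and with $2M\le|T''|<4M$. More than $2M$ vertices of $T'$ lie outside $T''$.

Split the list $(y'_v)$ into three lists:

- $Y_1$ has $2M$ entries, including the at most $M+1$ whose hull contains all entries;
- $Y_2$ has $|T''|-2M<2M$ entries;
- $Y_3$ has the remaining $|T'|-|T''|$ entries.

We alternate Lemma A.2(a) and Lemma A.4(b). Route the anchors into $T''$ and write $Y_1$ outside it. Route $Y_1$ into $T''$ and write $Y_2$ outside it. Route $Y_1$ and $Y_2$ into $T''$, which they fill, and write $Y_3$ outside it. The first writing is possible because $Y_1\subset Q$, and the other two by the choice of $Y_1$.

Now route each $y'_v$ to $v$ and apply the three hub operations. This step takes $O(M\log2M)$ layers, and every vertex ends with its target. The total depth is $O(R+M\log2M)$.

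**Lower bounds.** A layer has $2|\mathcal E|$ free parameters, and (1) is a smooth function of the layers, $\lambda$, and $b$. Its image has measure zero unless $2|\mathcal E|L+M+1\ge NM$. This gives $L^*\ge(N-2)M/(2|\mathcal E|)$. A shared product has only $2|\mathcal E|$ parameters at each of countably many depths, which proves the claim in Remark 2.

Now suppose every $Z$ is reachable at depth $L$. Let $\mathcal C=\prod_v\mathcal C_v(L)$ and $\mathcal D=\{\mathbb 1b^\top:b\in\mathbb R^M\}$. The convex set $\mathcal C+\mathcal D$ contains a positive multiple of every matrix, so $0$ is in its interior. The relative interior of a sum of convex sets is the sum of their relative interiors. Hence some $b$ lies in the relative interior of every $\mathcal C_v(L)$.

Fix $v$ and a neighbor $u$. Since $z_u-z_v$ is arbitrary, the spans of $\mathcal C_u(L)-b$ and $\mathcal C_v(L)-b$ add up to $\mathbb R^M$. Thus $b$ is interior to

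$$\tfrac12\big(\mathcal C_u(L)+\mathcal C_v(L)\big)\subseteq\mathcal C_v(L+1).$$

This holds for every $v$, so $R\le L+1$. ∎

Corollary 4.1 follows because the two sets of embeddings are equal.

### A.3 PROOF OF THEOREM 5.1

The idea is that low distortion forces almost every vertex, at every layer, to carry a different individual signal. Any averaging then mixes in signals from a short list, which itself causes distortion.

Let $\delta_v$ be the squared norm of row $v$ of $P/\lambda-I$. By Cauchy-Schwarz, the mean of $P_{vv}/\lambda$ over any group is at least $1-\sqrt{\delta/\pi}$. Also, $P(v,S_i)\ge P_{vv}$ for $v\in S_i$, and $P(v,S_i)\le1-P_{vv}$ otherwise. Therefore

$$\beta\ge1-(\lambda^{-1}-1)-2\sqrt{\delta/\pi}.\tag{7}$$

We may assume $\lambda<1$, and it remains to bound $\lambda^{-1}-1$.

Write $P=A_1\cdots A_L$ and $H_t=A_{t+1}\cdots A_L$. A *tracking* consists of $\sigma_0=\mathrm{id}$ and partial injections $\sigma_1,\dots,\sigma_L$ of $\mathcal V$ such that $H_t(\sigma_t(u),u)\ge\lambda/4$ for $t\ge1$, wherever $\sigma_t(u)$ is defined. Since $H_L=I$, the map $\sigma_L$ is the identity on its domain.

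A vertex $v$ is *enclosed* if, for all $1\le t\le L$, the value $\sigma_t(v)$ is defined and $\Gamma(\sigma_{t-1}(v))$ lies in the image of $\sigma_t$. Its *rivals* are the vertices $u\ne v$ with $\sigma_t(u)\in\Gamma(\sigma_{t-1}(v))$ for some $t$.

**Lemma A.6.** Let $k\ge1$ and $k\delta\le1/225$. If a tracking has more than $N/2$ enclosed vertices with at most $k$ rivals each, then $\lambda^{-1}-1\le15\sqrt{k\delta}$.

*Proof.* Choose such a vertex $v$ with $\delta_v\le2\delta$, and let $U$ be its set of rivals. Run a random walk $w_0=v,w_1,\dots,w_L$ with transition matrices $A_1,\dots,A_L$.

If $w_t=\sigma_t(v)$ for all $t$, the walk ends at $v$. So with probability at least $1-P_{vv}$, there is a first time $t$ with $w_t\ne\sigma_t(v)$. At that time $w_t=\sigma_t(u)$ for a rival $u$, and the walk then ends at $u$ with conditional probability at least $\lambda/4$. Hence

$$\frac\lambda4(1-P_{vv})\le\sum_{u\in U}P_{vu}\le\lambda\sqrt{2k\delta}.$$

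Together with $P_{vv}\le\lambda+\sqrt{2\delta}$, this gives $1-\lambda\le5\sqrt{2k\delta}<1/2$. Thus $\lambda^{-1}-1\le10\sqrt{2k\delta}\le15\sqrt{k\delta}$. ∎

**Lemma A.7.** If $P=FH$ with $F$ and $H$ right stochastic of size $N\times N$, there is an injection $\sigma$, defined on at least $(1-16\delta)N$ vertices, with $H(\sigma(u),u)\ge\lambda/4$.

*Proof.* Join row $w$ to column $u$ when $H(w,u)\ge\lambda/4$. By König's theorem, this bipartite graph has a vertex cover by rows $W_0$ and columns $V_0$ whose total size equals that of a maximum matching.

Split $N\delta=D_1+D_2$ into the contributions of the diagonal and off-diagonal entries. The set $V'=\{v\notin V_0:P_{vv}\ge\lambda/2\}$ has at least $N-|V_0|-4D_1$ elements. On $V'\times V'$ define

$$Y_{uv}=\sum_{w\in W_0}F_{uw}H_{wv}.$$

Then $\operatorname{rank}Y\le|W_0|$ and $0\le Y_{uv}\le P_{uv}$. Moreover $Y_{vv}\ge\lambda/4$, because $H_{wv}<\lambda/4$ for $w\notin W_0$.

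Divide each column of $Y$ by its diagonal entry. The result is $I+E$ with $\|E\|_F^2\le16D_2$. Since $E$ acts as $-I$ on $\ker(I+E)$, that kernel has dimension at most $\|E\|_F^2$. Therefore $|W_0|\ge|V'|-16D_2$, and $|W_0|+|V_0|\ge(1-16\delta)N$. ∎

**Part (a).** Put $k=(d+1)L$. We may assume $k\delta\le1/225$, since otherwise the right side of (4) is negative. Take $\sigma_L=\mathrm{id}$, and obtain $\sigma_1,\dots,\sigma_{L-1}$ from Lemma A.7 with $H=H_t$.

At each time, at most $16\delta N$ vertices are missing from the domain, and equally many from the image. A vertex missing from the image lies in at most $d+1$ of the sets $\Gamma(\sigma_{t-1}(v))$. So the number of vertices that are not enclosed is at most

$$16(d+2)L\delta N\le32k\delta N<N/2.$$

Every enclosed vertex has at most $k$ rivals. Lemma A.6 and (7) give (4).

**Part (b).** The case $L=1$ follows from (a), so let $L\ge2$. Put $k=2(d+1)$ and $\varepsilon=\delta+\zeta$, and assume as before that $k\varepsilon\le1/225$. We construct a tracking of period two.

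*Symmetrization.* Let $B_{uv}=\sqrt{A_{uv}A_{vu}}$. Pairing each walk with its reversal and applying Cauchy-Schwarz gives

$$B^j(u,v)^2\le A^j(u,v)A^j(v,u).\tag{8}$$

If $A$ is reversible, then $B$ is diagonally similar to $A$, so $B^L(v,v)=P_{vv}$. The same equality holds if $\mathcal B(v,L)$ induces a tree, since a closed walk in a tree crosses each edge equally often in both directions. At the remaining vertices, $0\le B^L(v,v)\le P_{vv}$, so

$$(B^L(v,v)/\lambda-1)^2\le1+(P_{vv}/\lambda-1)^2.$$

Let $a=\lambda^{1/L}<1$ and $\bar B=B/a$. Let $\varepsilon_v=\|(\bar B^L-I)e_v\|_2^2$, where $e_v$ is a coordinate vector. The diagonal estimates and (8) give $\sum_v\varepsilon_v\le\varepsilon N$.

For real $y$ and even $j\le L$, we have $|y^j-1|\le\big||y|^L-1\big|\le|y^L-1|$. Since $\bar B$ is symmetric, the spectral theorem yields

$$\|(\bar B^j-I)e_v\|_2^2\le\varepsilon_v\qquad\text{for even }j\le L.\tag{9}$$

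*Partners.* Put $\kappa_v=\sum_{u\ne u'}(\bar B_{uv}\bar B_{u'v})^2$, summed over ordered pairs. Nonnegativity and (9) give

$$\sum_v\kappa_v\le\sum_{u\ne u'}\bar B^2(u,u')^2\le\varepsilon N.$$

Call $v$ *regular* if $\varepsilon_v+\kappa_v\le1/25$. At most $50\varepsilon N$ vertices are irregular. For regular $v$, (9) gives $\bar B^j(v,v)\ge4/5$ for all even $j\le L$. In particular, $m_v:=\sum_u(\bar B_{uv})^2\ge4/5$. Since

$$\kappa_v\ge m_v\big(m_v-\max_u(\bar B_{uv})^2\big),$$

one term of $m_v$ is at least $3/4$ and the others sum to at most $1/20$. Let the *partner* $\sigma(v)$ be the index of the large term.

Call $v$ *good* if $v$ and $\sigma(v)$ are both regular. By symmetry, $\sigma$ is an involution of the good vertices. If $j\ge1$ regular vertices have the same irregular partner $w$, then $\kappa_w\ge\frac9{16}j(j-1)\ge j-1$. So at most $51\varepsilon N$ regular vertices have irregular partners, and at most $101\varepsilon N$ vertices are not good.

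If $L$ is odd and $v$ is regular, then

$$\bar B^L(v,\sigma(v))\ge\bar B^{L-1}(v,v)\,\bar B_{v,\sigma(v)}\ge\tfrac45\sqrt{\tfrac34}>\tfrac15.$$

Since $\varepsilon_v\le1/25$, this forces $\sigma(v)=v$. Thus $\sigma^L$ is the identity on good vertices for either parity of $L$.

*The tracking.* Let $u$ be good and $0\le j<L$. For even $j$, (8) gives $A^j(u,u)\ge\frac45a^j\ge\frac45\lambda$. For odd $j$, we use $A_{u,\sigma(u)}\ge(B_{u,\sigma(u)})^2\ge\frac34a^2$ to get

$$A^j(u,\sigma(u))\ge A^{j-1}(u,u)\,A_{u,\sigma(u)}\ge\tfrac35a^{j+1}\ge\tfrac35\lambda.$$

Hence $\sigma_t=\sigma^t$, defined on the good vertices for $t\ge1$, is a tracking.

A good vertex $v$ is enclosed whenever $\Gamma(v)$ and $\Gamma(\sigma(v))$ contain only good vertices. So at most $101k\varepsilon N<N/2$ vertices are not enclosed. The rivals of an enclosed vertex lie in $\sigma(\Gamma(v))\cup\Gamma(\sigma(v))$, a set of size at most $k$. Lemma A.6 and (7) give (5). ∎

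### A.4 PROOF OF THEOREM 5.2

Set $s=K(q+1)+1\le N$ and $r=\max\{r_q,s\}$, and work in all $r$-regions in parallel. A region $T$ has at least $s$ vertices and at least $q$ from each group.

Choose a *sample* of $q$ tokens from each group, and $K$ further tokens as *stores*. Let $m_j$ be the mean of the sample from group $j$. Partition $T$ into $s$-clusters. Only $s-1$ tokens have been chosen, so each cluster contains an unchosen token. Swap one such token to the hub, in at most $s$ layers, and call it a *carrier*. All other tokens are *passengers*.

**Claim.** Let $m$ be any convex combination of the passenger values in $T$. In $O(r+s)$ layers, we can set every carrier to $m$ and let each passenger mix in $m$ with its own prescribed weight. All tokens return to their positions.

*Proof of the claim.* By Lemma A.3(a), each carrier obtains the weighted average of the terms of $m$ in its cluster. Give it the total weight of those terms, and declare all carriers active.

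Process the levels of $T$ from the bottom. Consider a vertex $w$ with active carriers at one or more of its children. If $w$ holds a passenger, first swap it with one of those carriers. The carrier now at $w$ takes the weighted average of itself and the active carriers at its children. It absorbs their weights, and they become inactive. After $O(r)$ layers, one active carrier remains, and it holds $m$.

Now traverse these steps in reverse order. Undo each swap, and replace each averaging by a step in which the absorbed carriers copy the absorbing one. All carriers return to their hubs with value $m$, and no passenger value has changed. Finish with Lemma A.3(b). ∎

Apply the claim $K$ times to put $m_1,\dots,m_K$ into the stores, changing no other passenger. Apply it $K$ more times so that every other passenger, originally at $v$, accumulates

$$\frac1K\Big(x_v+\sum_{j\ne S(v)}m_j\Big).$$

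Apply it once more to copy the value of one such passenger to all stores and carriers. Finally undo the initial swaps. The depth is $O(K(r+s))=O(K(r_q+Kq))$.

Every row of $P$ has one entry $1/K$ in one group, $q$ entries $1/(Kq)$ in each other group, and zeros elsewhere. Hence $P(v,S_j)=1/K$ for all $v$ and $j$, and $\beta=0$.

A row of $KP-I$ has squared norm $(K-1)/q$, except at the original vertices of stores and carriers, where it has squared norm $2+(K-1)/q$. The number of these exceptions in $T$ is at most

$$\frac{|T|}s+K\le\frac{(K+1)|T|}s\le\frac{3|T|}{2q}.$$

This proves (6).

The offsets contribute the same vector to every $z_v$, and all rows of $P$ have the same multiset of entries. For i.i.d. signals, the $z_v$ are therefore identically distributed. They are independent at distance greater than $2L$, so all such pairs have the same score law. At most $N(d+1)^{2L}$ ordered pairs are closer than this, while there are at least $\pi N^2$ intra pairs and at least $\pi N^2$ inter pairs. The total variation bound follows. ∎

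### A.5 PROOF OF COROLLARY 5.1

If $\beta\le1/2$, then (4) and Cauchy-Schwarz give

$$\delta\ge\frac1{916\,\big((d+1)L+1/\pi\big)}.$$

For shared products with $\zeta=0$, (5) gives the same inequality with $L$ replaced by $2$.

For the upper bound, note that $K\le1/\pi$ and $r_q\le\operatorname{diam}\mathcal G$. If every vertex is within distance $r_0$ of every group, then also $r_q\le(2r_0+1)q$. Indeed, a ball of this radius either is the whole graph or contains $q$ disjoint balls of radius $r_0$ centered along a shortest path.

Under either hypothesis, apply Theorem 5.2 with $q=\lfloor cL\rfloor$ for a sufficiently small constant $c$. For $C$ sufficiently large and $C\le L\le N$, we have $1\le q\le\pi N/3$, and the depth is at most $L$. Padding with identity layers gives $\beta=0$ and $\delta=O(1/L)$. ∎
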